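\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\run}{\mathsf{run}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\stuck}{\mathsf{stuck}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Nf}{\mathrm{Nf}}
\newcommand{\Ne}{\mathrm{Ne}}
\newcommand{\gr}{\mathbin{\triangleleft}}
\newcommand{\hole}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\qs}{/{\sim}}

\title{Induction on Neutral Terms\\[4pt]
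\large A Decidable Judgmental Rule for Transducers and Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\nu$-rule is an equation between stuck terms which a simple structural
induction proves. Type theories have been adopting such equations one family
at a time. We adopt the induction itself as a rule of judgmental equality.
The rule compares two composites of finite-state top-down tree transducers,
whose clauses may contain arbitrary terms, or two such composites each
followed by a non-dependent fold. The induction variable occurs once on each
side.

We prove that conversion and type checking remain decidable in Martin-L\"of
type theory with universes, $\eta$-laws and finitely branching, non-indexed
datatypes. The programmer declares no equations. Some restriction is
unavoidable: conversion becomes undecidable if the rule may compare a fold with
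a transducer, and there are two $\nu$-rules for simply typed lists which no
consistent decidable theory contains.
\end{abstract}

\section{Introduction}

A programmer who indexes her types by numbers or lists soon finds out which
equations the typechecker knows. It knows $\beta$, perhaps $\eta$, and the
clauses of her definitions, such as those in Table~\ref{tab:defs}. It knows
none of the equations in Table~\ref{tab:nu}, although she can prove each of
them in a line or two.

\begin{table}[h]
\begin{verbatim}
  map f []      = []      map f (a :: y)    = f a :: map f y
  [] ++ ys      = ys      (a :: y) ++ ys    = a :: (y ++ ys)
  [] >>= f      = []      (a :: y) >>= f    = f a ++ (y >>= f)
  filter p []   = []      filter p (a :: y) = if p a then a :: filter p y
                                                     else filter p y
  double 0      = 0       double (suc y)    = suc (suc (double y))
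  half 0        = 0       half (suc y)      = half' y
  half' 0       = 0       half' (suc y)     = suc (half y)
\end{verbatim}
\caption{Some transducers}\label{tab:defs}
\end{table}

\begin{table}[h]
\begin{verbatim}
            (x ++ ys) ++ zs    =  x ++ (ys ++ zs)
            (x >>= f) >>= g    =  x >>= (\a. f a >>= g)
            filter p (map f x) =  map f (filter (p . f) x)
            length (x ++ ys)   =  length x + length ys
            (x + m) * n        =  x * n + m * n
            half (double x)    =  x
            fold c n (x ++ ys) =  fold c (fold c n ys) x
\end{verbatim}
\caption{Some $\nu$-rules, all with nut \texttt{x}}\label{tab:nu}
\end{table}

Allais, McBride and Boutillier~\cite{AMB} isolated what these equations have in
common. Both sides are stuck on the same variable, the \emph{nut}, and they
agree by induction on the nut in the manner of Boyer and Moore~\cite{BM}. They
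named such equations \emph{$\nu$-rules} and decided seven of them, concerning
map, append and fold, in a simply typed calculus. They left open how to reach
dependent types, and how a machine could tell which of a programmer's
$\nu$-rules are safe to adopt. For the latter they proposed to check critical
pairs and a termination order. Since then Laurent, Lennon-Bertrand and
Maillard~\cite{LLM} have brought one family of rules, the functor laws, to
dependent type theory.

We go after the method of proof instead of its individual consequences. We add
to type theory a rule saying that two stacks of operations are judgmentally
equal whenever induction on their common argument shows them to be. The
induction may be mutual, its hypotheses may be generalized, and it may use the
results of other inductions as lemmas. Without restriction this includes the
uniqueness of iteration, which Okada and Scott~\cite{OS} showed to be
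undecidable.

Our restriction concerns the operations. A \emph{transducer} is a finite family
of functions defined by mutual structural recursion, with fixed parameters,
which use the results of their recursive calls only as subtrees of their
output. The rest of a clause is an arbitrary term. A \emph{fold} may do
anything with those results and may return any type, a universe included,
provided that the type does not depend on the input. The rule compares two
stacks of transducers, or two stacks of transducers each topped by a fold.

Our main result is that this theory has decidable conversion and type checking
(Corollary~\ref{cor:decide}), and that no stuck term in it equals a constructor
(Corollary~\ref{cor:heads}). It contains the seven rules of~\cite{AMB},
everything in Table~\ref{tab:nu}, and the corresponding equations for whichever
transducers the programmer writes next. There is nothing for her to orient, and
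there are no critical pairs to check. We know of no earlier decidability
theorem for a dependent type theory with a judgmental induction rule on
recursive datatypes.

We also show that this programme has a boundary. Two valid $\nu$-rules of the
calculus of~\cite{AMB} lie in no consistent decidable theory
(Theorem~\ref{thm:two}), and merely allowing our rule to compare a fold with a
transducer destroys decidability (Theorem~\ref{thm:mixed}).

\paragraph{Contents} Section~\ref{sec:setting} presents the theory and
Section~\ref{sec:machinery} its normal forms, with a syntactic test for
comparing them. Section~\ref{sec:model} builds a model which shows that normal
forms exist, and Section~\ref{sec:correct} proves the test sound and complete.
Section~\ref{sec:limits} gives the undecidability results, and
Section~\ref{sec:further} lists equations that remain out of reach.

\section{Our Setting}\label{sec:setting}

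\paragraph{Types and terms} We start from Martin-L\"of type theory with $\Pi$-,
$\Sigma$- and unit types satisfying $\beta$ and $\eta$, identity types with
their eliminator $\mathsf J$, and universes $\U_0:\U_1:\cdots$. The types of
level $\ell$ are the terms of $\U_\ell$. As usual we regard the syntax, modulo
judgmental equality $\equiv$, as the initial category with families that
supports the rules. Expressions are fully annotated: each former carries the
types that appear in its typing rule. We do not print these annotations.

\paragraph{Datatypes} A \emph{signature} $\Sigma$ of level $\ell$ is a finite
list of constructors $c$, each with a \emph{label type} $A_c:\U_\ell$ and an
arity $k_c\in\mathbb N$. For a finite set $H$, the datatype
$\T_\Sigma H:\U_\ell$ has the introduction forms
\[
 c(a,t_1,\dots,t_{k_c})\quad(a:A_c,\ t_j:\T_\Sigma H)
 \qquad\text{and}\qquad \hole h\quad(h\in H).
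\]
We call $\hole h$ a \emph{hole}, and count it as a constructor with arity $0$
and no label. Every datatype has its dependent eliminator $\ind$ into every
universe, with the usual $\iota$-rules. Taking $H=\emptyset$ gives the empty
type, booleans, sums, numbers, lists and labelled trees.

If $D=\T_\Sigma H$, we write $D+K$ for $\T_\Sigma(H\sqcup K)$. Finite sets are
really initial segments of $\mathbb N$, with sums and products numbered so as
to be associative.

\paragraph{Machines} A machine on a datatype $D$ has a finite set $Q$ of
\emph{states}, and a \emph{clause} for each state $q$ and constructor $c$ of
$D$. There are two kinds.
\begin{itemize}
\item A \emph{transducer} $\delta$ from $D$ to a datatype $D'$ has clauses
 \[\Gamma,\ a:A_c\ \vdash\ \delta_{q,c}:D'+Q\times k_c.\]
 The hole $\hole{q',j}$ stands for a call to state $q'$ on the $j$th subtree.
\item An \emph{algebra} $\Phi$ has a result type $B_q$ in $\Gamma$ for each
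 state, and clauses
 \[\Gamma,\ a:A_c,\ (r_{q',j}:B_{q'})_{(q',j)\in Q\times k_c}\ \vdash\
   \Phi_{q,c}:B_q.\]
\end{itemize}
We add three term formers. \emph{Grafting} takes $u:\T_\Sigma H$ and terms
$t_h:\T_\Sigma K$, for $h\in H$, to $u\gr t:\T_\Sigma K$. For $x:D$ we have
$\run\,\delta\,q\,x:D'$ and $\fold\,\Phi\,q\,x:B_q$. Their $\iota$-rules are in
Figure~\ref{fig:iota}.

\begin{figure}[h]
\begin{align*}
 c(a,\vec y)\gr t &\equiv c(a,y_1\gr t,\dots,y_{k_c}\gr t)\quad(c\in\Sigma)
 \qquad\qquad \hole h\gr t\equiv t_h\\
 \run\,\delta\,q\,(c(a,\vec y)) &\equiv
   \delta_{q,c}\gr(\run\,\delta\,q'\,y_j)_{q',j}\\
 \fold\,\Phi\,q\,(c(a,\vec y)) &\equiv
   \Phi_{q,c}[\fold\,\Phi\,q'\,y_j\,/\,r_{q',j}]
\end{align*}
\caption{Computation rules}\label{fig:iota}
\end{figure}

Holes that a grafting does not mention are sent to themselves. A grafting in
which every $t_h$ is a hole is a \emph{relabelling}. We silently use a term of
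$D$ as a term of $D+K$ by relabelling along the inclusion.

\begin{example}
The conditional $\mathsf{if}\ b\ \mathsf{then}\ u\ \mathsf{else}\ u'$ at a
datatype is a one-state transducer on booleans. So \texttt{filter} is a
one-state transducer whose clause for cons is
$\mathsf{if}\ p\,a\ \mathsf{then}\ a::\hole{*}\ \mathsf{else}\ \hole{*}$. Let
$\mathsf{open}$ be the transducer that copies a list and replaces its final nil
by $\hole{*}$. The cons clause of \texttt{>{}>=} is $\mathsf{open}\,(f\,a)$.
These clauses are themselves stuck, with the recursive call inside the stuck
part.
\end{example}

\paragraph{Spines} The \emph{transducer spines} are given by
\[ E ::= \square \mid E\gr t \mid \run\,\delta\,q\,E, \]
and a \emph{fold spine} has the form $\fold\,\Phi\,q\,E$ for a transducer spine
$E$. We write $E[u]$ for the result of putting $u$ in place of the single
$\square$. Adjacent layers must agree on their datatype, meaning that it has
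the same constructors and equal label types in both.

\paragraph{Judgmental equality} To all these rules we add one scheme.

\begin{definition}[The rule $(\nu)$]
Let $D$ be a datatype in $\Gamma$ and $I$ a finite set. For each $i\in I$, let
$P_i$ be a type in $\Gamma$, and let $E_i,E'_i$ be spines from $D$ to $B_i$ in
the context $\Gamma,p:P_i$. They must be \emph{of the same kind}: both fold
spines, or both transducer spines which agree on their target datatype. Suppose
that for each $i$ and each constructor $c$ of $D$ there is a term
\[
 \Gamma,\ p:P_i,\ a:A_c,\ \vec y:D,\
 (r_{i',j}:\Pi p:P_{i'}.\,B_{i'})_{i',j}\ \vdash\ M_{i,c}:B_i
\]
such that, in the context $\Gamma,p,a,\vec y$,
\[
 E_i[c(a,\vec y)]\equiv M_{i,c}[\lambda p.\,E_{i'}[y_j]\,/\,r_{i',j}],
 \qquad
 E'_i[c(a,\vec y)]\equiv M_{i,c}[\lambda p.\,E'_{i'}[y_j]\,/\,r_{i',j}].
\]
Then $\Gamma,p:P_i,x:D\vdash E_i[x]\equiv E'_i[x]:B_i$ for every $i$.
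\end{definition}

The premises say that in each case the two sides differ only by induction
hypotheses. The set $I$ allows mutual induction. The parameter $p$ allows
generalization, and we omit it when it has unit type. The premises are
judgmental equalities, so they may use $(\nu)$ in turn. Derivations are finite,
and hence $\equiv$ is recursively enumerable.

\section{Fusion Machinery}\label{sec:machinery}

Top-down transducers, and the product construction which composes them, go back
to Rounds~\cite{Rounds}. \'Esik~\cite{Esik} decided their equivalence;
Maneth~\cite{Maneth} surveys what followed. Merging states with the same
behaviour is Moore's idea~\cite{Moore}. In that literature a clause is an
explicit finite tree. Ours are open terms which may run further machines, so we
first derive the two constructions from $(\nu)$.

\subsection{Composing and Merging}

Let $\delta$ be a transducer from $S$ to $D$ with states $Q$. Let $\gamma$ be a
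transducer from $D$ to $D'$, and $\Phi$ an algebra on $D$, each with states
$P$. We define the following machines.
\begin{itemize}
\item $\mathsf{copy}$ has one state $*$, and clauses
 $c(a,\hole{*,1},\dots,\hole{*,k_c})$.
\item $\delta\gr t$, for a grafting $t$ of the holes of $D$, has clauses
 $\delta_{q,c}\gr t$. The holes for recursive calls stay in place.
\item $\gamma^K$, from $D+K$ to $D'+P\times K$, has the clauses of $\gamma$,
 and in state $p$ sends a hole $k\in K$ to $\hole{p,k}$.
\item $\Phi^{r}$ on $D+K$, for terms $r_{p,k}:B_p$, has the clauses of $\Phi$,
 and in state $p$ sends a hole $k\in K$ to $r_{p,k}$.
\item $\gamma*\delta$ and $\Phi*\delta$ have states $P\times Q$. The result
 type of $(p,q)$ in the latter is $B_p$. Their clauses are
 \[
  (\gamma*\delta)_{(p,q),c}=\run\,\gamma^{Q\times k_c}\,p\,\delta_{q,c},
  \qquad
  (\Phi*\delta)_{(p,q),c}=\fold\,\Phi^{r}\,p\,\delta_{q,c},
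 \]
 where $r$ is the family of variables, indexed by $P\times Q\times k_c$, which
 the clause binds.
\end{itemize}

\begin{lemma}[Fusion]\label{lem:fusion}
The following hold judgmentally. In (d) and (f), $u:D+K$ and $t_k:D$ for
$k\in K$.
\begin{enumerate}
\item[(a)] $u\gr(\hole h)_h\equiv u$ and
 $(u\gr t)\gr t'\equiv u\gr(t_h\gr t')_h$.
\item[(b)] $x\equiv\run\,\mathsf{copy}\,{*}\,x$.
\item[(c)] $(\run\,\delta\,q\,x)\gr t\equiv\run\,(\delta\gr t)\,q\,x$.
\item[(d)] $\run\,\gamma\,p\,(u\gr t)\equiv
 (\run\,\gamma^K\,p\,u)\gr(\run\,\gamma\,p'\,t_k)_{p',k}$.
\item[(e)] $\run\,\gamma\,p\,(\run\,\delta\,q\,x)\equiv
 \run\,(\gamma*\delta)\,(p,q)\,x$.
\item[(f)] $\fold\,\Phi\,p\,(u\gr t)\equiv\fold\,\Phi^{r}\,p\,u$, where
 $r_{p',k}=\fold\,\Phi\,p'\,t_k$.
\item[(g)] $\fold\,\Phi\,p\,(\run\,\delta\,q\,x)\equiv
 \fold\,(\Phi*\delta)\,(p,q)\,x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each equation relates spines of the same kind on $u$ or $x$. We apply $(\nu)$,
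taking for $I$ the states of the machine on the right, or a singleton in (a).
It suffices to give the terms $M$. Write $\vec r$ for the variables that stand
for induction hypotheses.

For (a) and (b), take $c(a,\vec r)$ at $c\in\Sigma$. At a hole the two sides
compute to the same term. For (c), take $\delta_{q,c}\gr(t,\vec r)$; both
premises follow from the $\iota$-rules and (a). For (d), take
$\gamma_{p,c}\gr\vec r$ at a constructor of $D$, again using (a), and
$\run\,\gamma\,p\,t_k$ at a hole $k\in K$. For (f), take $\Phi_{p,c}$ and
$\fold\,\Phi\,p\,t_k$ respectively.

For (e), take $(\gamma*\delta)_{(p,q),c}\gr\vec r$, and for (g), take
$(\Phi*\delta)_{(p,q),c}$. The premise for the right side is then an
$\iota$-rule. The premise for the left side is the $\iota$-rule for $\delta$
followed by (d) or (f).
\end{proof}

Now take two machines of the same kind on the same datatype, with the same
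target if they are transducers. For $p$ in the disjoint union of their state
sets, let $R_{p,c}$ be the clause of $p$ in its own machine. Given an
equivalence relation $\sim$ on this union, we obtain $R_{p,c}\qs$ by replacing
states with their classes. For transducers this relabels $\hole{p',j}$ to
$\hole{[p'],j}$. For algebras it renames $r_{p',j}$ to $r_{[p'],j}$, which is
well typed if related states have equal result types.

\begin{lemma}[Merging]\label{lem:merge}
Suppose that $p\sim p'$ implies that $p$ and $p'$ have equal result types and
that $R_{p,c}\qs\equiv R_{p',c}\qs$ for all $c$. Then related states compute
judgmentally equal functions.
\end{lemma}
\begin{proof}
Choose a representative of each class. Form the machine whose states are the
classes, and whose clauses are the $R_{p,c}\qs$ of the representatives. By
hypothesis its clause for $[p]$ equals $R_{p,c}\qs$ for every $p$. Apply
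$(\nu)$ to the family of equations which compare $p$ in its own machine with
$[p]$ in the new one. For algebras, take $M_{p,c}=R_{p,c}$. For transducers,
take $M_{p,c}=R_{p,c}\gr\vec r$ and use Lemma~\ref{lem:fusion}(a).
\end{proof}

\subsection{Normal Forms and their Comparison}

Normal expressions $v$, stuck data $s$ and neutral expressions $n$ are the
well-typed expressions described in Figure~\ref{fig:nf}. Annotations, result
types and clauses must all be normal. A neutral counts as normal only at an
identity type, a universe or a neutral type. Thus normal expressions are
$\eta$-long, and each neutral of a datatype sits directly under a machine.

\begin{figure}[h]
\begin{align*}
 v &::= \lambda x.v \mid (v,v) \mid () \mid \mathsf{refl} \mid c(v,\vec v)
   \mid \hole h \mid s \mid n
   \mid \text{a type former applied to normal expressions}\\
 s &::= \run\,\delta\,q\,n\\
 n &::= x \mid n\,v \mid \pi_1 n \mid \pi_2 n \mid \mathsf J(\vec v,n)
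   \mid \ind(\vec v,s) \mid \fold\,\Phi\,q\,n
\end{align*}
\caption{Normal forms}\label{fig:nf}
\end{figure}

The \emph{height} of an expression is the height of its syntax tree, with
annotations and clauses as subtrees. The sizes of sets of holes or states do
not contribute. A relabelling can be carried out on a normal expression: change
the holes, pass through constructors, and enter the clauses of stuck
transducers. Lemma~\ref{lem:fusion}(c) justifies the last step. If $R_{p,c}$ is
normal we read $R_{p,c}\qs$ in this way, so that it is normal and has the same
height.

A term can have many normal forms, because many machines compute the same
function. The following test accounts for that.

\begin{definition}[Bisimilarity]
Two normal or neutral expressions are \emph{bisimilar}, written $\approx$, if
they are the same variable, or if they have the same outermost former and
bisimilar parts, annotations included. The exception is that machines and their
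initial states $q,q'$ are not compared part by part. We require instead an
equivalence relation on the disjoint union of the state sets such that
$q\sim q'$ and, whenever $p\sim p'$,
\[
 R_{p,c}\qs\ \approx\ R_{p',c}\qs\quad\text{for all }c,
 \qquad\text{and, for algebras,}\quad B_p\approx B_{p'}.
\]
Such a relation is called \emph{stable}.
\end{definition}

This is a definition by recursion on the larger of the two heights. There are
finitely many equivalence relations to try, so bisimilarity is decidable.

\begin{example}
A normal form of a variable $x:\mathbb N$ is $\run\,\mathsf{copy}\,{*}\,x$. By
Lemma~\ref{lem:fusion}(e), a normal form of \texttt{half (double x)} runs a
machine with two states $p$ and $p'$, coming from \texttt{half} and
\texttt{half'}. Both send $0$ to $0$, and their successor clauses compute to
$\suc\hole{p,1}$ and $\suc\hole{p',1}$. The relation which identifies $*$, $p$
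and $p'$ is stable.
\end{example}

\section{Construction of the Model}\label{sec:model}

We use normalization by evaluation in the proof-relevant form given for
dependent types by Altenkirch and Kaposi~\cite{AK} and, with universes, by
Coquand~\cite{Coquand}; see also~\cite{BKS}. The treatment of everything other
than datatypes is theirs. From~\cite{AMB} we take the idea of giving semantic
data an extra constructor for stuck terms, whose parameters need only be
applicable to neutrals.

That constructor cannot store a machine here, since $(\nu)$ equates different
machines. Ours stores the function being applied, as a mere term modulo
$\equiv$. That the function has a suitable machine is only a property. The
price is that the model does not tell us when two such functions are equal.
Section~\ref{sec:correct} will find that out.

\begin{definition}[Matching]
The relation $\asymp$ is defined like bisimilarity, except at machines. There
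it requires, besides matching annotations and nuts, that the initial states
have matching result types and compute judgmentally equal functions.
\end{definition}

Matching is an equivalence relation, and matching expressions are judgmentally
equal. For $t:A$, let $\Nf(A,t)$ and $\Ne(A,t)$ be the sets of normal and of
neutral expressions equal to $t$, modulo matching. A class headed by $\run$ or
$\fold$ is determined by the classes of its annotations and nut together with a
function term. Such data determine a class as soon as some normal machine
computes the function.

Until the model is built we work in the internal language of presheaves on the
category of contexts and renamings. This is an extensional type theory with
universes $\mathrm{Set}_\ell$, and whatever we define in it commutes with
renaming. Types, terms, variables, $\Nf$ and $\Ne$ are all small. We use two
facts about its interpretation. An existential statement which holds at a
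context has a witness there. A statement about all variables of type $A$ holds
at $\Gamma$ exactly when it holds of the last variable of $\Gamma,a:A$.

\begin{definition}[Model]
A \emph{computable type} over $A:\U_\ell$ consists of a normal form in
$\Nf(\U_\ell,A)$, a family of sets $\sem A(t)\in\mathrm{Set}_\ell$ indexed by
the terms $t:A$, and maps
\[ \up:\Ne(A,t)\to\sem A(t),\qquad \dn:\sem A(t)\to\Nf(A,t). \]
A \emph{computable element} is a term $t$ with a witness in $\sem A(t)$.

A context of the model is a context $\Gamma$ with a set of witnesses for each
substitution $\rho$ into $\Gamma$. A type over it is a type $A$ in $\Gamma$
with, for each $\rho$ and each witness of $\rho$, a computable type over
$A[\rho]$. Terms are defined likewise, and context extension pairs witnesses.
\end{definition}

All the formers below are defined separately for each $\rho$ and its witness,
so they commute with substitution.

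\paragraph{Functions, pairs and unit} A witness for $f:\Pi x:A.B$ is a function
$F$ taking each computable element $(a,w)$ of $A$ to a witness for $f\,a$. We
put $(\up n)(a,w)=\up(n\,\dn w)$ and $\dn F=\lambda x.\dn F(x,\up x)$. A
witness for a pair is a pair of witnesses for its projections, and is reflected
and reified componentwise. A term of the unit type has just one witness, which
reifies to $()$.

\paragraph{Universes and identity types} A witness for $A:\U_\ell$ is a
computable type over $A$, and $\dn$ extracts its normal form. Reflecting a
neutral type $A$ gives the family $\Ne(A,-)$. A witness for an identity proof
is either a neutral, or reflexivity when the two computable endpoints are
equal. On reflexivity $\mathsf J$ returns its branch. On a neutral it reifies
its other arguments and reflects the resulting neutral.

\paragraph{Datatypes} Let $D$ be a datatype with computable label types. The
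family $W_D(t)$ of \emph{candidate witnesses} is generated by two constructors:
\begin{itemize}
\item $c(\mathbf a,\vec w)\in W_D(c(a,\vec t\,))$, for a computable label
 $\mathbf a$ over $a$ and candidates $w_j\in W_D(t_j)$;
\item $\stuck(S,n,e)\in W_D(e\,x)$, for a syntactic datatype $S$ given with a
 normal form, a neutral $n\in\Ne(S,x)$ and a term $e:S\to D$.
\end{itemize}
The label types of $S$ are not required to be computable. This keeps $W_D$ at
the level of $D$.

Being \emph{good} is the least predicate on candidates, for all such $D$ at
once, which is closed under these conditions:
\begin{itemize}
\item $c(\mathbf a,\vec w)$ is good if every $w_j$ is;
\item $\stuck(S,n,e)$ is good if there exist a transducer $\delta$ from $S$ to
 $D$ and a state $q$ such that $e=\lambda x.\run\,\delta\,q\,x$, and every
 clause of $\delta$, at every variable $a$ of its label type, has a good
 candidate.
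\end{itemize}
We call such a $\delta$ a \emph{presentation} of $e$. We let $\sem D(t)$ be the
set of good candidates in $W_D(t)$.

\begin{definition}[Reflect and reify]
Put $\up n=\stuck(D,n,\lambda x.x)$. This is good by
Lemma~\ref{lem:fusion}(b): a clause of $\mathsf{copy}$ has a good candidate
made of one constructor, the label $\up a$, and holes.

Put $\dn c(\mathbf a,\vec w)=c(\dn\mathbf a,\dn\vec w)$. Let
$\dn\stuck(S,n,e)$ be the class of $\run\,\delta\,q\,n$, for any normal
transducer computing $e$. The class does not depend on the choice. Reification
is defined on all good candidates, by induction on goodness. Indeed, in the
stuck case the hypothesis provides a normal expression for each of the finitely
many clauses of a presentation.
\end{definition}

A machine is \emph{computable} if its types are computable and its clauses come
with functions from computable arguments to witnesses. Given computable
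parameters, we define $\gr$, $\run$, $\fold$ and $\ind$ by structural recursion
on candidates. On constructors they follow their $\iota$-rules. On a stuck
witness, $\ind$ reifies it along with the motive and branches, and reflects the
resulting neutral. The other three operations compose functions:
\begin{align}
 \stuck(S,n,e)\gr t &= \stuck(S,n,\lambda x.\,e\,x\gr t),\label{eq:g}\\
 \run\,\gamma\,p\,(\stuck(S,n,e)) &=
   \stuck(S,n,\lambda x.\,\run\,\gamma\,p\,(e\,x)),\label{eq:r}\\
 \fold\,\Phi\,p\,(\stuck(S,n,e)) &= \up(\fold\,\Psi\,q\,n).\label{eq:f}
\end{align}
In \eqref{eq:f} reflection takes place at $B_p$, and $(\Psi,q)$ is any normal
algebra and state which compute $\lambda x.\fold\,\Phi\,p\,(e\,x)$, with the
normal form of $B_p$ as the result type of $q$. The value does not depend on
this choice. We have yet to show that a choice exists.

\begin{lemma}\label{lem:good}
With computable parameters, $\gr$ and $\run$ preserve goodness, and $\fold$ is
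defined on every good candidate.
\end{lemma}
\begin{proof}
We make four successive inductions on the goodness of the argument, each
generalized over the parameters. The constructor cases follow from the
induction hypotheses, together with the result for $\gr$ in the case of $\run$.
So consider $\stuck(S,n,e)$ with a presentation $\delta$. The induction
hypothesis applies to a good candidate $w$ for each clause of $\delta$.

\emph{Relabellings.} By Lemma~\ref{lem:fusion}(c), the function in \eqref{eq:g}
is computed by $\delta\gr t$. Its clauses are relabellings of those of
$\delta$, so they have good candidates by the induction hypothesis.

\emph{General graftings.} Use $\delta\gr t$ again. Its clauses graft holes, and
the terms $t_h$ relabelled along an inclusion. The latter have good candidates
by the previous step, so the induction hypothesis applies.

\emph{Transducers.} By Lemma~\ref{lem:fusion}(e), the function in \eqref{eq:r}
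is computed by $\gamma*\delta$. Each $\gamma^{K}$ is computable, since its
clauses are holes or relabelled clauses of $\gamma$. By the induction
hypothesis $\run\,\gamma^{Q\times k_c}\,p\,w$ is good, and it is a candidate
for the corresponding clause of $\gamma*\delta$.

\emph{Folds.} By Lemma~\ref{lem:fusion}(g), the function in \eqref{eq:f} is
computed by $\Phi*\delta$. Its result types are computable and so have normal
forms. For variables $r$, the algebra $\Phi^{r}$ is computable, with witnesses
$\up r$ for its new clauses. By the induction hypothesis
$\fold\,\Phi^{r}\,p\,w$ is defined. Reifying it gives a normal expression for
the corresponding clause of $\Phi*\delta$.
\end{proof}

\begin{theorem}[Evaluation]\label{thm:model}
These definitions form a model of the theory, including $(\nu)$.
\end{theorem}
\begin{proof}
The $\beta$-, $\eta$- and $\iota$-rules hold by construction. Suppose that the
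premises of $(\nu)$ hold in the model. Then they hold of the underlying syntax,
so $E_i[x]\equiv E'_i[x]$ there. It remains to compare witnesses. We do so by
structural induction on the witness of $x$, for all $i$ and all computable $p$
at once.

Suppose that the witness is $c(\mathbf a,\vec w)$. The computable elements
$\lambda p.E_{i'}[y_j]$ and $\lambda p.E'_{i'}[y_j]$ have the same underlying
term. They have the same witness by the induction hypothesis. The two premises
therefore give the same value for both sides.

Suppose that it is $\stuck(S,n,e)$. For transducer spines, \eqref{eq:g} and
\eqref{eq:r} give the values
\[
 \stuck(S,n,\lambda x.E_i[e\,x])\qquad\text{and}\qquad
 \stuck(S,n,\lambda x.E'_i[e\,x]).
\]
These are equal because the two functions are judgmentally equal. For fold
spines, \eqref{eq:f} reflects two neutrals at the same computable type $B_i$,
and these neutrals match for the same reason.
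\end{proof}

Forgetting witnesses is a morphism from the model to the syntax, and by
initiality it has a section. Each context has a witness for its identity
substitution, obtained by reflecting its variables in turn. Write $\sem t$ for
the value there of the section at a term $t$. It depends on $t$ only up to
$\equiv$.

\begin{corollary}[Normalization]\label{cor:norm}
Every term equals a normal expression. Judgmentally equal normal expressions
match.
\end{corollary}
\begin{proof}
For the first claim, take any member of $\dn\sem t$. For the second, write
$[v]$ for the class of $v$. It suffices to show that $\dn\sem v=[v]$ for normal
$v$, and $\sem n=\up[n]$ for neutral $n$. We use simultaneous induction.

Variables satisfy the claim by the choice of environment. Under a binder,
naturality identifies the environment extended by $\up x$ with the chosen
environment of the extended context. For formers other than $\run$ and $\fold$,
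unfolding the definitions gives that same former applied to the reified parts,
and the induction hypotheses finish the case. Finally, the hypotheses for a nut
$n$ and its datatype $S$ give $\sem n=\stuck([S],[n],\lambda x.x)$. Then
\eqref{eq:r} and \eqref{eq:f} give the claims for $\run\,\delta\,q\,n$ and
$\fold\,\Phi\,q\,n$.
\end{proof}

\begin{corollary}[Heads]\label{cor:heads}
Type formers and datatype constructors are injective and pairwise distinct, and
every closed term of a datatype equals a finite tree of constructors. If $E,E'$
are transducer spines and $n,n'$ are neutral expressions, then:
\begin{enumerate}
\item $E[n]$ does not equal a term headed by a constructor;
\item if $E[n]\equiv E'[n']$, then the two source datatypes are equal,
 $n\asymp n'$, and $E[x]\equiv E'[x]$ for a fresh variable $x$.
\end{enumerate}
\end{corollary}
\begin{proof}
For type formers, normalize their arguments and apply
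Corollary~\ref{cor:norm}. The witness $\sem{c(a,\vec t\,)}$ records $c$, $a$
and $\vec t$, whereas $\sem{E[n]}=\stuck([S],[n],\lambda x.E[x])$. In the empty
context there are no neutrals and hence no stuck witnesses.
\end{proof}

\section{Correctness}\label{sec:correct}

Corollary~\ref{cor:heads} reduces the equality of two stuck terms to the
equality of the same spines on a fresh variable. That problem is no smaller
than the original one. We now show that bisimilarity solves it.

\subsection{Soundness}

\begin{theorem}\label{thm:sound}
Bisimilar expressions in the same context have equal types and are judgmentally
equal.
\end{theorem}
\begin{proof}
By induction on height. Compare the annotations first, so that the remaining
parts have the same contexts and types, and use congruence. At a machine, the
induction hypothesis turns the conditions for stability into the hypotheses of
Lemma~\ref{lem:merge}, first for result types and then for clauses.
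\end{proof}

\subsection{Completeness}

Suppose that two states compute equal functions. Applying them to
$c(a,\vec y)$ shows that their clauses become equal once the recursive calls
are filled in. We would like to take the calls out again. They can be
recognized, because they are the only things stuck on the fresh variables
$\vec y$. But a call may lie inside another machine, which has to be unfolded
in its turn, and that introduces further calls. We therefore prove a
cancellation lemma which removes all the calls introduced so far. Its induction
measures expressions \emph{before} their calls are filled in.

Fresh variables raise a small difficulty: we do not yet know that adding
variables creates no equations. Fix a bound $L$ on the levels occurring in the
expressions to be compared. Call a context \emph{rich} if it contains a
variable $z_\ell:\Pi X:\U_\ell.X$ for each $\ell\le L$. Variables of these
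levels that are added to a rich context can be substituted away using the
$z_\ell$. So adding them neither equates unequal terms nor makes expressions
match.

\begin{definition}[Separated substitution]
Let $\Delta$ be a rich context, some of whose variables are designated as
\emph{reserved}. A substitution $\sigma$ of neutral expressions over $\Delta$
for the variables of $\Gamma$ is \emph{separated} if
\begin{itemize}
\item each $\sigma(x)$ is either an unreserved variable or has the form
 $\fold\,\Psi\,q\,y$ with $y$ reserved; and
\item the images of distinct variables do not match.
\end{itemize}
\end{definition}

Such a substitution sends normal expressions to normal expressions and neutrals
to neutrals, and $n[\sigma]$ is never a reserved variable. It remains separated
when we add variables to $\Delta$, reserved or not. It also remains separated
when we extend it under a binder by a new unreserved variable.

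\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\sigma$ be separated. The following hold for expressions over $\Gamma$.
\begin{enumerate}
\item[(i)] If $n,n'$ are neutral and $n[\sigma]\asymp n'[\sigma]$, then
 $n\approx n'$.
\item[(ii)] Let $u,u':\T_\Sigma H$ be normal. Let
 $t_h:\T_{\Sigma[\sigma]}K$, for $h\in H$, be pairwise unequal terms over
 $\Delta$, each of which is a hole or a transducer spine applied to a reserved
 variable. If $u[\sigma]\gr t\equiv u'[\sigma]\gr t$, then $u\approx u'$.
\item[(iii)] If $v,v'$ are normal of the same type and
 $v[\sigma]\equiv v'[\sigma]$, then $v\approx v'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the larger height of the two expressions, for all $\Gamma$,
$\Delta$, $\sigma$ and $t$ at once. Parts (i) and (ii) appeal only to smaller
heights, and (iii) may also use (i) and (ii) at the same height. Whenever two
annotations have been shown bisimilar, Theorem~\ref{thm:sound} makes them equal
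in $\Gamma$. Thus the parts compared next have a common context and type.

\paragraph{(i) Variables} Suppose that one expression, say $n$, is a variable.
If $\sigma(n)$ is a variable, then $n'$ must be a variable too. If
$\sigma(n)=\fold\,\Psi\,q\,y$, then $n'$ is a variable or has the form
$\fold\,\Phi\,q'\,m$ with $m[\sigma]\asymp y$. The latter is impossible because
$y$ is reserved. So $n'$ is a variable in both cases, and $n'=n$ by separation.

Otherwise $n$ and $n'$ have the same outermost former. Unless it is $\fold$,
their parts match after substitution, and the induction hypotheses apply to
them.

\paragraph{(i) Folds} The source datatypes and the nuts are bisimilar by
induction. For a state $p$ of either algebra, let $F_p$ be the spine
$(\fold\,\Phi\,p\,\square)[\sigma]$, where $\Phi$ is the algebra to which $p$
belongs. Define
\[
 p\sim p'\quad\text{iff}\quad
 B_p[\sigma]\equiv B_{p'}[\sigma]\ \text{ and }\
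 \Delta,x\vdash F_p[x]\equiv F_{p'}[x].
\]
The initial states are related, by the definition of matching. We show that
$\sim$ is stable. Related states have bisimilar result types by (iii), so the
clauses $R_{p,c}\qs$ are well typed.

Fix a constructor $c$. Extend $\Delta$ by an unreserved variable $a$ and
reserved variables $\vec y$. Extend $\sigma$ to $\sigma'$ by
\[ a\mapsto a,\qquad r_{[p],j}\mapsto F_p[y_j], \]
using one representative of each class. This substitution is separated. A new
image $F_p[y_j]$ cannot match an old image, or a new one with a different $j$,
because its nut is $y_j$. If $F_p[y_j]\asymp F_{p'}[y_j]$, then richness lets us
remove the other new variables, and we get $p\sim p'$.

By the $\iota$-rule and the definition of $\sim$,
\[ (R_{p,c}\qs)[\sigma']\equiv F_p[c(a,\vec y)]. \]
The right side is the same for related states. The clauses have smaller height,
so (iii) gives $R_{p,c}\qs\approx R_{p',c}\qs$ whenever $p\sim p'$.

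\paragraph{(ii) Holes and constructors} There are three possibilities for $u$.
\begin{itemize}
\item If $u$ is a hole, then $u[\sigma]\gr t$ is a hole or a spine on a
 reserved variable.
\item If $u$ starts with $c\in\Sigma$, then so does $u[\sigma]\gr t$.
\item If $u=\run\,\delta\,q\,n$, then $u[\sigma]\gr t$ is a spine on
 $n[\sigma]$, which does not match a reserved variable.
\end{itemize}
By Corollary~\ref{cor:heads}, $u'$ falls under the same case as $u$. The
annotations which record their common type are equal, and hence bisimilar by
(iii). Two holes coincide, since the $t_h$ are pairwise unequal. For two
constructors, Corollary~\ref{cor:heads} lets us apply (iii) to the labels and
(ii) to the subtrees.

\paragraph{(ii) Transducers} In the remaining case, Corollary~\ref{cor:heads}
and the induction hypotheses show that the source datatypes and the nuts are
bisimilar. For a state $p$ of either transducer, let $E_p$ be the spine
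$(\run\,\delta\,p\,\square)[\sigma]\gr t$, where $\delta$ is the transducer to
which $p$ belongs. Define
\[ p\sim p'\quad\text{iff}\quad \Delta,x\vdash E_p[x]\equiv E_{p'}[x]. \]
The initial states are related, again by Corollary~\ref{cor:heads}. We show
that $\sim$ is stable.

Fix $c$. Extend $\Delta$ by an unreserved $a$ and reserved $\vec y$, and extend
$\sigma$ to $\sigma'$ by $a\mapsto a$. Extend $t$ to a family $t'$ by
\[ t'_{[p],j}=E_p[y_j]. \]
The terms of $t'$ are pairwise unequal. The old ones remain so by richness. A
new one differs from the old ones, and from new ones with a different $j$, by
Corollary~\ref{cor:heads}. New ones with the same $j$ differ by richness and
the definition of $\sim$.

By the $\iota$-rule, Lemma~\ref{lem:fusion}(a) and the definition of $\sim$,
\[ (R_{p,c}\qs)[\sigma']\gr t'\equiv E_p[c(a,\vec y)]. \]
The right side is the same for related states. The clauses have smaller height,
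so (ii) gives $R_{p,c}\qs\approx R_{p',c}\qs$ whenever $p\sim p'$.

\paragraph{(iii) Normal expressions} At a datatype, apply (ii) with
$t_h=\hole h$. At any other type, Corollary~\ref{cor:norm} gives
$v[\sigma]\asymp v'[\sigma]$. Then either both $v$ and $v'$ are neutral and (i)
applies, or they have the same outermost former and the induction hypotheses
apply to their parts.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $v,v'$ be normal expressions of the same type in $\Gamma$. If they are
judgmentally equal in $\Gamma$, or in any extension of $\Gamma$, then
$v\approx v'$.
\end{theorem}
\begin{proof}
Extend the context further to make it rich, and reserve nothing. The inclusion
of the variables of $\Gamma$ is separated, so Lemma~\ref{lem:cancel}(iii)
applies.
\end{proof}

In particular, with Theorem~\ref{thm:sound}, unused variables create no
equations.

\begin{corollary}[Decidability]\label{cor:decide}
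In the theory of Section~\ref{sec:setting}, judgmental equality of well-typed
terms is decidable, and so is type checking of annotated expressions.
\end{corollary}
\begin{proof}
The normal expressions equal to a given term form a recursively enumerable set,
which is nonempty by Corollary~\ref{cor:norm}. So we can compute one. Two terms
of the same type are equal exactly when the normal expressions found for them
are bisimilar, by Theorems~\ref{thm:sound} and~\ref{thm:complete}.

An annotated expression determines its last typing rule, up to conversion, and
the types in that rule. We check its parts recursively. What remains is a
finite list of equations between types already known to be well formed.
\end{proof}

\begin{example}
All seven rules of~\cite{AMB} are instances of $(\nu)$, five for transducer
spines and two for fold spines. The equations in Table~\ref{tab:nu} follow by
nested uses of $(\nu)$. Since a fold may return a type, we can define a
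predicate $\mathsf{All}\,P$ on lists by a fold, and then
$\mathsf{All}\,P\,(\mathsf{map}\,f\,x)\equiv\mathsf{All}\,(P\circ f)\,x$. A
proof of one is a proof of the other, with no coercion.
\end{example}

One might wonder whether a cleverer induction would prove more equations. For
transducers of the classical sort, the answer is no. Call a transducer
\emph{explicit} if its clauses are trees of constructors and holes, with
arbitrary labels. A \emph{pattern} is a variable, or a constructor applied to a
variable label and to patterns, all the variables being fresh and distinct. An
explicit transducer computes on a pattern to a tree whose stuck leaves have the
form $\run\,\delta\,p\,y$. Replacing each of these by its nut $y$ gives the
\emph{outline} of the result.

\begin{proposition}\label{prop:outline}
Two states of explicit transducers with the same source and target compute
judgmentally equal functions if and only if they have the same outline on every
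pattern, labels being compared up to $\equiv$.
\end{proposition}
\begin{proof}
Equal functions have the same outlines, by Corollary~\ref{cor:heads}.
Conversely, let $\sim$ relate the states which have the same outlines, and let
$p\sim p'$. The pattern $c(a,\vec y)$ shows that $R_{p,c}$ and $R_{p',c}$ have
the same constructors and equal labels, and that a call $\hole{q,j}$ in one
faces a call $\hole{q',j}$ in the other. Putting an arbitrary pattern in place
of $y_j$ then shows that $q\sim q'$. In both steps Theorem~\ref{thm:complete}
lets us discard unused variables. Hence $R_{p,c}\qs\equiv R_{p',c}\qs$, and
Lemma~\ref{lem:merge} applies.
\end{proof}

So a further equation between explicit transducers would, given injective
constructors, have to identify distinct constructors, unequal labels, terms
with different nuts, or a stuck term and a constructor.

\section{The Limits of $\nu$-Rules}\label{sec:limits}

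Our rule puts nothing on top of a fold, and never compares a fold with a
transducer. We now show why. We use the classical fact that no decidable set
contains all the Turing machines which halt with output $0$ on empty input and
none of those which halt with output $1$.

\paragraph{Eliminating the result of a fold} Here we need only the simply typed
calculus of~\cite{AMB}, with functions, pairs, unit, lists and the ordinary
list fold. Let $N$ be the type of lists of units, read as numbers. For
$b,s,x:N$ and $g,u,o:N\to N$, abbreviate
\begin{align*}
 P_{b,g}(x)&=\mathtt{fold}\ (\lambda a\,p.\,(a::\pi_1p,\ g\,(\pi_1p)))\
   ([\,],b)\ x,\\
 F(s,x)&=(\mathtt{fold}\ (\lambda a\,r\,s'.\,r\,(u\,s'))\ o\ x)\ s.
\end{align*}
Thus $F(s,[\,])$ computes to $o\,s$, and $F(s,a::y)$ computes to $F(u\,s,y)$.
Consider the equations
\begin{align}
 \pi_1P_{b,g}(x)&=x,\label{eq:one}\\
 F(s,\pi_1P_{b,g}(x))&=\pi_2P_{b,g}(x)
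 \qquad\text{where }b=o\,s\text{ and }g=\lambda y.F(u\,s,y).\label{eq:two}
\end{align}
Both are $\nu$-rules in the strictest sense. Their sides are neutral, the nut
$x$ occurs once in each, and evaluation settles the nil case. In the cons case,
evaluation reduces \eqref{eq:one} to its induction hypothesis, and reduces both
sides of \eqref{eq:two} to $F(u\,s,\pi_1P_{b,g}(y))$.

\begin{theorem}\label{thm:two}
Consider any congruence on this calculus which is closed under substitution and
contains the computation rules, \eqref{eq:one} and \eqref{eq:two}. If it does
not equate the numerals $0$ and $1$, then it is undecidable.
\end{theorem}
\begin{proof}
Together the two rules give
$F(s,x)\equiv\pi_2P_{o\,s,\ \lambda y.F(u\,s,y)}(x)$. Therefore
\begin{equation}\label{eq:back}
 o\,s\equiv o\,s'\ \text{ and }\ F(u\,s,y)\equiv F(u\,s',y)
 \quad\text{imply}\quad F(s,x)\equiv F(s',x).
\end{equation}
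Code a Turing machine together with a configuration by a numeral, keeping $0$
and $1$ for the two halting outcomes. Let $u$ compute one step and fix $0$ and
$1$. Let $o$ return $1$ on the numeral $1$, and $0$ on the others. Both
functions are primitive recursive, so both are definable from fold and pairs.

Let $s$ be an initial configuration. If the run from $s$ reaches $0$, then
$F(s,x)\equiv F(0,x)$, by applying \eqref{eq:back} backwards along the run. If
the run reaches $1$ after $k$ steps, then this equation fails, since
substituting $k$ for $x$ would give $1\equiv0$. A decision procedure would
separate the two sets of machines.
\end{proof}

No criterion can therefore accept every valid $\nu$-rule, even if it is allowed
to complete the programmer's rules with further ones.

\paragraph{Comparing a fold with a transducer} We return to the theory of
Section~\ref{sec:setting}.

\begin{theorem}\label{thm:mixed}
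Consider any extension of that theory which is closed under $(\nu)$ without the
condition that the spines be of the same kind. If it does not equate
$\mathsf{true}$ and $\mathsf{false}$, then its equality is undecidable.
\end{theorem}
\begin{proof}
Represent the configurations of a given Turing machine as words, with one unary
constructor for each letter. A transducer $\mathsf{step}$ computes the next
configuration, reading from left to right with a bounded delay and fixing
halted configurations. A transducer $\mathsf{out}$ tests for having halted with
output $1$. Let $s_0,s_1,\dots$ be the run on empty input. Define a fold $f$
and a transducer $z$ on numbers by
\[
 f\,0=s_0,\quad f\,(\suc\,y)=\mathsf{step}\,(f\,y),\qquad
 z\,0=\mathsf{false},\quad z\,(\suc\,y)=z\,y.
\]
If the machine halts with output $1$, then
$\mathsf{out}\,(f\,x)\not\equiv z\,x$, as substituting a numeral shows.

Suppose that it halts with output $0$ after $k$ steps. Write
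$i^+=\min(i+1,k)$. Define a transducer with states $0,\dots,k$ by
$g_i\,0=s_i$ and $g_i\,(\suc\,y)=g_{i^+}\,y$. The unmodified rule $(\nu)$ gives
\[
 \mathsf{step}\,(g_i\,x)\equiv g_{i^+}\,x\qquad\text{and}\qquad
 \mathsf{out}\,(g_i\,x)\equiv z\,x,
\]
since in each family the successor case for $i$ is the hypothesis for $i^+$. So
$g_0$ satisfies the two defining equations of $f$. The extended rule gives
$f\,x\equiv g_0\,x$, and hence $\mathsf{out}\,(f\,x)\equiv z\,x$. Once more a
decision procedure would separate the two sets of machines.
\end{proof}

\section{Further Opportunities}\label{sec:further}

Several useful equations fall outside our theorem without being excluded by
Section~\ref{sec:limits}. We make no claim about their decidability.

\paragraph{Dependent motives} Our dependent eliminator takes no part in
$(\nu)$. Its branches can mention the subtrees $\vec y$ directly, so a fresh
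nut would no longer identify a recursive call, and Lemma~\ref{lem:cancel} would
need a new argument.

\paragraph{Richer datatypes} The rules for description decoding and universe
embedding suggested in~\cite{AMB} involve infinitely branching and
inductive-recursive types. Adjedj, Lennon-Bertrand, Benjamin and
Maillard~\cite{AdapTT} derive functorial actions for a general schema of
inductive types. It would be interesting to have transducers for such a schema.

\paragraph{Accumulators and repeated nuts} Reversal with an accumulator, and
substitution under binders, change their parameters as they recurse. They are
not transducers in our sense. Nor does our theory remember the outcome of an
earlier test of the same neutral, as one would need in order to show that
\texttt{filter p} is idempotent.

\section{Discussion}

Other approaches to an extensible definitional equality start from equations
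which somebody has supplied. Rewriting~\cite{Blanqui,CTW} yields a decision
procedure when the supplied rules terminate and are confluent. Coq Modulo
Theory~\cite{Strub,JS} builds in a decidable first-order theory. It
accommodates commutativity, which we do not, but a first-order theory does not
describe operations with function parameters. In program transformation,
Wadler's deforestation~\cite{Wadler} and the fold normalization of Sheard and
Fegaras~\cite{SF} already obtain fusion by forbidding the inspection of
recursive results. Our restriction on transducers is in their spirit. What we
add is that the equational theory generated by induction is decidable, with the
operations sitting inside a dependent type theory and taking arbitrary terms of
it as parameters.

The proofs here have not been mechanized, and Corollary~\ref{cor:decide} says
nothing about efficiency. Composition multiplies numbers of states, so an
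implementation would presumably evaluate as usual and explore pairs of states
on demand when two neutrals meet. Verifying such an algorithm is the natural
next step.

\end{document}
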